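# An $O(n^{1/p}L)$ iteration path-following method, with wide neighborhoods and large updates, for LCP with $\ell_p$-monotone matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai and Zhang showed that a large-update method in a wide neighborhood solves monotone linear complementarity problems in $O(\sqrt nL)$ iterations. We prove that their theorem is the case $p=2$ of a family with smaller exponents. Let $p\ge2$, and suppose that $\sum_i|a_i|^{p-2}a_i(Ma)_i\ge0$ for all $a$. Our method keeps their two Newton directions and their plane search, but follows the path $x_i^{p-1}s_i=\mu$. Started in a fixed wide neighborhood of this path, it reduces $\sum_ix_i^{p-1}s_i$ by a factor $\exp(L)$ in $O(n^{1/p}L)$ iterations. If the hypothesis holds only up to a handicap $\kappa$, the bound grows by $O((1+\kappa)^{2/p})$.

For every nonsingular M-matrix, and more generally every H-matrix with positive diagonal, this gives a duality gap of $\varepsilon$ after $O(\log n\cdot\log(n\Lambda/\varepsilon))$ iterations, where $\Lambda$ bounds the data and their conditioning. The best earlier iteration bound known to us is $\tilde O(n^{1/3})$, and it requires a symmetric M-matrix. We also exhibit matrices for which our constant stays bounded while the usual handicap is unbounded under every diagonal scaling. For monotone matrices that satisfy the hypothesis only with $p=2$, the bound remains $O(\sqrt nL)$.

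**Keywords:** Linear complementarity problem, interior point method, wide neighborhood, accretive matrix, M-matrix.

**Mathematics Subject Classification:** 90C33, 90C51.

## 1 Introduction

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, we study the problem

$$(LCP)\qquad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad x^Ts=0 .$$

The matrix is called monotone if $a^TMa\ge0$ for all $a$. For such matrices, Kojima, Mizuno and Yoshise [9] obtained the bound $O(\sqrt nL)$ by following the central path $x_is_i=\mu$ with small updates in a narrow neighborhood. Ai and Zhang [1, Theorem 4.1] reached the same bound with large updates in a wide neighborhood. Their idea was to split the right-hand side of the Newton system by sign and to give each part its own step size.

Later work relaxed monotonicity to the classes $P_*(\kappa)$ of [8], where $\kappa$ is called the handicap. Potra [13] proved the bound $O((1+\kappa)\sqrt nL)$ in the neighborhood of Ai and Zhang. Ma, Végh and Vladu [11] recently obtained $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations per constant reduction of the gap. E.-Nagy and Végh [6] showed that, at a polynomial cost, $\kappa$ can be replaced by the least handicap attainable through diagonal scaling. In none of these bounds does the exponent of $n$ fall below $1/2$, and this exponent is essentially tight for a predictor-corrector method [12].

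Smaller exponents are known for special matrices. The closest result is due to Vladu [14], who proved that a logarithmic barrier method needs only $\tilde O(n^{1/3})$ iterations when $M$ is a symmetric M-matrix. For graph Laplacians, Chen, Peng and Wang [2] gave a nearly linear time algorithm by graph-theoretic techniques.

In this paper the exponent is determined by the norm in which $M$ is monotone. For each $p\ge2$ we define a class $P_*^p(\kappa)$, whose members for $p=2$, $\kappa=0$ are exactly the monotone matrices. We then adapt the central path to that class. With the neighborhood parameters fixed, the method of Ai and Zhang on the new path needs

$$O\big((1+\kappa)^{2/p}\,n^{1/p}\big)$$

iterations per constant reduction of $\sum_ix_i^{p-1}s_i$. Each iteration still uses one matrix and two right-hand sides. Measuring accuracy by $x^Ts$ costs a further factor $O(p)$, together with a dependence on the size of the data inside the logarithm. This contains the theorem of [1] and goes beyond it in three ways.

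1. For H-matrices with positive diagonal, symmetric or not, the factor $\sqrt n$ of [1] and the factor $n^{1/3}$ of [14] are replaced by $\log n$.
2. For monotone matrices assembled from small, well-conditioned elements, the exponent is strictly below $1/2$. No sign condition on the entries is needed.
3. The method is efficient on some non-monotone matrices whose optimized handicap, in the sense of [6], is exponential in the input length.

We do not lower the exponent for every monotone matrix. In particular, we claim nothing new for general linear programming. All bounds count iterations in exact arithmetic.

Several ingredients are borrowed. The splitting of the Newton direction, the form of the neighborhood and the plane search come from [1]. For $\kappa=0$ our hypothesis is the accretivity of Lumer and Phillips [10], and testing against $|a|^{p-2}a$ is standard for elliptic operators; see [3]. The new path is that of an inverse power barrier, studied for linear programming in [5]. Our treatment of arbitrary starting points is a form of target following [7]. Newton methods controlled in norms other than the Euclidean one appear in [4] and [11]. What we add is the observation that matching the power of the barrier to the norm gives a dimension-free $\ell_p$ estimate for the Newton direction, and the iteration bounds that follow from it.

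Section 2 introduces the matrix classes and the algorithm. Section 3 contains the estimates for one step, and Section 4 derives the iteration bounds. Section 5 treats classes with a small exponent, and Section 6 compares our parameter with the usual handicap.

Products, quotients, powers and inequalities between vectors are taken componentwise, and $e$ is the vector of ones. We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. The $\ell_p$ norm and the induced matrix norm are both denoted by $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. Logarithms are natural.

## 2 Matching the central path to the matrix

Fix a real number $p\ge2$. Put

$$\varphi(t):=|t|^{p-2}t,\qquad T_i(a):=\varphi(a_i)\,(Ma)_i .$$

**Definition 2.1.** Let $\kappa\ge0$. We write $M\in P_*^p(\kappa)$ if

$$\sum_iT_i(a)+4\kappa\sum_iT_i(a)^+\ge0\qquad\text{for all }a\in\Re^n. \tag{1}$$

The matrices in $P_*^p(0)$ are called $\ell_p$-monotone.

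For $p=2$ this is the class $P_*(\kappa)$ of [8]. The class $P^p_*(0)$ is closed under sums and under taking principal submatrices, and it contains the nonnegative diagonal matrices. On the other hand, the monotone matrix $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ satisfies (1) for no $p>2$ and no $\kappa$, as the vectors $a=(t,1)$ with $t\downarrow0$ show. The handicap will enter through the constant

$$K:=1+\kappa^{1/p}.$$

Let $\mathcal F_{++}:=\{(x,s)\mid s=Mx+q,\ x>0,\ s>0\}$. With a point of this set we associate

$$G:=\sum_ix_i^{p-1}s_i,\qquad \mu:=G/n,\qquad w:=x^{p-1}s/\mu .$$

Thus $e^Tw=n$, and the path to be followed is $w=e$. The quantity $G$ measures complementarity, since

$$\min\{x_i,s_i\}\le G^{1/p}\qquad\text{for all }i. \tag{2}$$

We take the parameters from the same range as in [1]:

$$0<\tau_2<\tau_1\le\min\{1/4,\,2\tau_2\},\qquad\eta\ge1,\qquad\delta:=\tau_1-\tau_2 . \tag{3}$$

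Note that $\delta\le\tau_2$. The neighborhood is

$$\mathcal N_p(\tau_1,\tau_2,\eta):=\big\{(x,s)\in\mathcal F_{++}\ \big|\ w\ge\tau_2e,\ \ \|(\tau_1e-w)^+\|_p\le\eta\delta\big\}.$$

It is wide in the sense that it contains every point of $\mathcal F_{++}$ with $w\ge\tau_1e$.

Linearizing $x^{p-1}s$ gives the Newton system

$$\Delta s=M\Delta x,\qquad (p-1)x^{p-2}s\,\Delta x+x^{p-1}\Delta s=r . \tag{4}$$

Eliminating $\Delta s$ leaves the matrix $M+(p-1)\operatorname{diag}(s/x)$. A solve therefore costs the same as in the classical method.

We aim at the target $\tau_1\mu e$, which is a large update. Let $(\Delta x_-,\Delta s_-)$ and $(\Delta x_+,\Delta s_+)$ solve (4) for $r=\mu(\tau_1e-w)^-$ and $r=\mu(\tau_1e-w)^+$, respectively. For $\alpha=(\alpha_1,\alpha_2)$ put

$$(x(\alpha),s(\alpha)):=(x,s)+\alpha_1(\Delta x_-,\Delta s_-)+\alpha_2(\Delta x_+,\Delta s_+),$$

and let $G(\alpha)$, $\mu(\alpha)$, $w(\alpha)$ refer to this point. The plane search is

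$$\min\big\{G(\alpha)\ \big|\ \alpha\in[0,1]^2,\ (x(\alpha),s(\alpha))\in\mathcal N_p(\tau_1,\tau_2,\eta)\big\}. \tag{5}$$

If the infimum is positive, it is attained, because $w\ge\tau_2e$ keeps limit points in $\mathcal F_{++}$. If it is zero, we accept any feasible $\alpha$ that meets the stopping test.

**Algorithm 2.2.**

*Input:* $p\ge2$, a tolerance $\varepsilon>0$, parameters satisfying (3), and $(x^0,s^0)\in\mathcal N_p(\tau_1,\tau_2,\eta)$.

**Step 0** Let $k=0$.

**Step 1** Stop if $G\le\varepsilon$ at $(x^k,s^k)$.

**Step 2** Compute the two directions at $(x^k,s^k)$, and choose $\alpha^k$ by (5).

**Step 3** Let $(x^{k+1},s^{k+1})=(x(\alpha^k),s(\alpha^k))$, increase $k$ by one, and return to Step 1.

For $p=2$ this is the algorithm analyzed in [1, Theorem 4.1]. It does not use the value of $\kappa$.

## 3 Estimates for one step

Throughout this section $M\in P_*^p(\kappa)$ and $(x,s)\in\mathcal F_{++}$. For a solution of (4) we introduce the relative quantities

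$$u:=(p-1)\frac{\Delta x}{x},\qquad v:=\frac{\Delta s}{s},\qquad\rho:=\frac{r}{x^{p-1}s}.$$

The second equation of (4) then reads $u+v=\rho$. We also use the weighted norm $\|z\|_w:=\big(\sum_iw_i|z_i|^p\big)^{1/p}$.

The first lemma explains the choice of path: the weights that arise when (1) is written in terms of $u$ and $v$ are exactly the products $x_i^{p-1}s_i$.

**Lemma 3.1.** *System (4) has a unique solution for every $r$, and $\|u\|_w\le K\|\rho\|_w$.*

*Proof.* For any solution we have

$$T_i(\Delta x)=\mu\,(p-1)^{1-p}\,w_i\,\varphi(u_i)\,v_i .$$

Let $I:=\{i\mid u_iv_i>0\}$. For $i\in I$ we have $|u_i|+|v_i|=|\rho_i|$, and hence

$$\varphi(u_i)v_i=|u_i|^{p-2}|u_iv_i|\le|\rho_i|^p/4 .$$

So (1) gives $-\sum_iw_i\varphi(u_i)v_i\le\kappa\|\rho\|_w^p$. By Hölder's inequality,

$$\|u\|_w^p=\sum_iw_i\varphi(u_i)(\rho_i-v_i)\le\|u\|_w^{p-1}\|\rho\|_w+\kappa\|\rho\|_w^p .$$

If $\|u\|_w>\|\rho\|_w$, it follows that

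$$\big(\|u\|_w-\|\rho\|_w\big)^p\le\|u\|_w^{p-1}\big(\|u\|_w-\|\rho\|_w\big)\le\kappa\|\rho\|_w^p .$$

This proves the estimate. In particular $r=0$ forces $\Delta x=\Delta s=0$, so the square system (4) is nonsingular. □

The next lemma bounds the linearization error with constants independent of $p$.

**Lemma 3.2.** *Suppose that $\|u\|_\infty\le1/4$ and $\|\rho\|_\infty\le1/4$. Then $(x+\Delta x,s+\Delta s)\in\mathcal F_{++}$, and the ratios*

$$R_i:=\frac{(x_i+\Delta x_i)^{p-1}(s_i+\Delta s_i)}{x_i^{p-1}s_i}$$

*satisfy*

$$1+\rho_i-|u_i\rho_i|-u_i^2\ \le\ R_i\ \le\ 1+\rho_i+\rho_i^2 .$$

*Proof.* We have

$$R_i=\Big(1+\frac{u_i}{p-1}\Big)^{p-1}(1+\rho_i-u_i),$$

and both expressions in parentheses are positive. The first factor is at least $1+u_i$ by Bernoulli's inequality, and it is at most $\exp(u_i)$. Hence

$$R_i\ge(1+u_i)(1+\rho_i-u_i)=1+\rho_i+u_i\rho_i-u_i^2$$

and

$$R_i\le\exp(u_i)\exp(\rho_i-u_i)=\exp(\rho_i)\le1+\rho_i+\rho_i^2 .\qquad\square$$

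We can now exhibit good step sizes. Put

$$D:=\eta\sqrt{\delta/\tau_2},\qquad\theta:=D\,(\tau_2/n)^{1/p},\qquad t^*:=\frac1{18K^2\eta^2}.$$

By (3) we have $\theta\le D\le\eta$ and $\eta\delta\le\tau_2D$.

**Lemma 3.3.** *Let $(x,s)\in\mathcal N_p(\tau_1,\tau_2,\eta)$, let $0<t\le t^*$, and let $\alpha=(t\theta,t)$. Then $(x(\alpha),s(\alpha))\in\mathcal N_p(\tau_1,\tau_2,\eta)$, and*

$$G(\alpha)\le(1-t\theta/6)\,G,\qquad\|(\tau_1e-w(\alpha))^+\|_p\le(1-t/2)\,\eta\delta .$$

*Proof.* Let $g:=(\tau_1e-w)^+$, so that $\|g\|_\infty\le\delta$ and $\|g\|_p\le\eta\delta\le\tau_2D$. Both step sizes are at most $1/18$. The combined step solves (4) with

$$\rho_i=\begin{cases}\alpha_1(\tau_1/w_i-1)\in[-\alpha_1,0]&\text{if }w_i\ge\tau_1,\\ t\,g_i/w_i\in(0,t]&\text{if }w_i<\tau_1.\end{cases}$$

*Size of the step.* Since $e^Tw=n$ and $w\ge\tau_2e$,

$$\|\rho\|_w^p\le\alpha_1^pn+t^p\tau_2^{1-p}\|g\|_p^p\le2\tau_2(tD)^p .$$

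Every vector $z$ satisfies $\|z\|_p\le\tau_2^{-1/p}\|z\|_w$. Lemma 3.1 therefore yields

$$\|\rho\|_p\le\sqrt2\,tD,\qquad\|u\|_p\le\sqrt2\,KtD\le\sqrt2/18 . \tag{6}$$

So Lemma 3.2 applies, and the new point lies in $\mathcal F_{++}$.

*Reduction of $G$.* Lemma 3.2 gives

$$G(\alpha)/G\le1+\frac1n\sum_iw_i(\rho_i+\rho_i^2).$$

Because $e^T(w-\tau_1e)^+\ge(1-\tau_1)n\ge3n/4$, the indices with $w_i\ge\tau_1$ contribute at most $-\frac34\alpha_1n+\alpha_1^2n$ to the sum. The other indices contribute at most $t(1+t)\|g\|_1$, and

$$\|g\|_1\le n^{1-1/p}\tau_2D=n\theta\,\tau_2^{1-1/p}\le n\theta/2 .$$

Consequently

$$\frac{G(\alpha)}G\le1-\alpha_1\Big(\frac34-\frac1{18}-\frac{19}{36}\Big)=1-\frac{\alpha_1}6 .$$

*Centrality.* Let $\xi:=|u||\rho|+u^2$. By (6),

$$\|\xi\|_p\le\|u\|_p\|\rho\|_p+\|u\|_p^2\le4K^2t^2D^2\le\frac{2t\delta}{9\tau_2}\le\frac1{81}.$$

Since $\mu(\alpha)\le\mu$, we have $w_i(\alpha)\ge w_iR_i\ge w_i(1+\rho_i-\xi_i)$. If $w_i<\tau_1$, this gives

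$$w_i(\alpha)\ge w_i+tg_i-\tau_1\xi_i .$$

If $w_i\ge\tau_1$, then $w_i(1+\rho_i)\ge\tau_1$ and $1+\rho_i\ge17/18$, so

$$w_i(\alpha)\ge\tau_1\Big(1-\frac{18}{17}\xi_i\Big).$$

Combining the two cases, and using $\tau_1\le2\tau_2$, we obtain

$$(\tau_1e-w(\alpha))^+\le(1-t)g+\frac{18}{17}\tau_1\xi,\qquad\Big\|\frac{18}{17}\tau_1\xi\Big\|_p\le\frac8{17}t\delta\le\frac{t\delta}2 .$$

Thus $(\tau_1e-w(\alpha))^+$ has $\ell_p$ norm at most $(1-t/2)\eta\delta$. Its $\ell_\infty$ norm is at most $\delta$, which means that $w(\alpha)\ge\tau_2e$. □

The last lemma shows that the iterates stay bounded. We need it to pass from $G$ to the ordinary duality gap.

**Lemma 3.4.** *Let $(x,s),(x^0,s^0)\in\mathcal F_{++}$ have values $G\le G^0$. Suppose that $H\ge2$, that $\|M\|_\infty\le H$, and that all components of $x^0$ and $s^0$ lie in $[1/H,H]$. Then*

$$x^Ts\le65K^2n^2H^4\,G^{1/p}.$$

*Proof.* Write

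$$T_i:=T_i(x-x^0)=\varphi(x_i-x_i^0)(s_i-s_i^0),\qquad\pi:=x^{p-1}s,\qquad\pi^0:=(x^0)^{p-1}s^0 .$$

If $T_i>0$, the two differences have the same sign, so $T_i\le\max\{\pi_i,\pi_i^0\}$. Hence $\sum_iT_i^+\le2G^0$, and (1) gives $\sum_i|T_i^-|\le2(1+4\kappa)G^0$.

The number $x_i^{p-1}s_i^0$ is at most $2^{p-1}\pi_i^0$ if $x_i\le2x_i^0$. It is at most $2\pi_i$ if $s_i\ge s_i^0/2$. In the remaining case it is at most $2^p|T_i^-|$. Summing over $i$,

$$\sum_ix_i^{p-1}s_i^0\le2^{p+2}(1+4\kappa)G^0\le2^{p+4}K^pnH^p .$$

Since $p\ge2$ and $s^0\ge e/H$, this implies $\|x\|_\infty\le64K^2nH^3$. From $s=s^0+M(x-x^0)$ we get $\|s\|_\infty\le65K^2nH^4$. Finally, $x_is_i=\max\{x_i,s_i\}\min\{x_i,s_i\}$, and (2) completes the proof. □

## 4 The iteration bound and an implementation

The main result now follows.

**Theorem 4.1.** *Let $p\ge2$ and $M\in P_*^p(\kappa)$, and let the parameters satisfy (3). Started from a point of $\mathcal N_p(\tau_1,\tau_2,\eta)$ with value $G^0>\varepsilon$, Algorithm 2.2 stops after at most*

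$$\left\lceil108\,\big(1+\kappa^{1/p}\big)^2\,\eta\,\sqrt{\frac{\tau_2}{\tau_1-\tau_2}}\;\Big(\frac n{\tau_2}\Big)^{1/p}\log\frac{G^0}\varepsilon\right\rceil$$

*iterations. For fixed $\tau_1,\tau_2,\eta$, this is $O\big((1+\kappa)^{2/p}n^{1/p}\log(G^0/\varepsilon)\big)$.*

*Proof.* By Lemma 3.3, the pair $(t^*\theta,t^*)$ is feasible in (5). Every iteration that does not meet the stopping test therefore multiplies $G$ by at most $1-t^*\theta/6$, and

$$\frac{t^*\theta}6=\frac1{108K^2\eta}\sqrt{\frac\delta{\tau_2}}\Big(\frac{\tau_2}n\Big)^{1/p}.\qquad\square$$

For $p=2$ and $\kappa=0$ we have $G=x^Ts$, and the bound becomes $O\big(\eta\sqrt{n/\delta}\,\log(G^0/\varepsilon)\big)$. This is the bound in the proof of [1, Theorem 4.1], with the same dependence on every parameter. For $p=2$ and $\kappa>0$ we recover the order of [13], which [11] improves when $\kappa$ is large. The gain lies in $p>2$.

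Problem (5) need not be convex, but it does not have to be solved exactly. One can try $\alpha=(t\theta,t)$ for $t=\eta^{-2},\eta^{-2}/2,\eta^{-2}/4,\dots$, and stop at the first $t$ for which the new point is in the neighborhood and $G(\alpha)\le(1-t\theta/6)G$. By Lemma 3.3, this happens with $t\ge t^*/2$ after $O(1+\log K)$ trials. Each trial takes $O(n)$ operations, counting a power as one operation. The accepted step may then be replaced by any better feasible one. The bound of Theorem 4.1 at most doubles, and $\kappa$ is still not needed.

Next we remove the assumption that the starting point lies in the neighborhood, and we state the result for the ordinary gap.

**Theorem 4.2.** *Let $p\ge2$ and $M\in P_*^p(\kappa)$, with $p$ and $\kappa$ known. Let $(x^0,s^0)$ be any point of $\mathcal F_{++}$. Let $H\ge2$ be such that $\|M\|_\infty\le H$ and all components of $x^0,s^0$ lie in $[1/H,H]$. For $0<\varepsilon\le1$, a point of $\mathcal F_{++}$ with $x^Ts\le\varepsilon$ can be found in*

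$$O\Big(p\,K^2\,n^{1/p}\log\frac{nKH}\varepsilon\Big)$$

*iterations, each solving (4) for two right-hand sides. The implied constant is absolute.*

*Proof.* We take $\eta=1$, $\tau_1=\tau$ and $\tau_2=\tau/2$, and let $\tau$ grow. For these parameters, a point of $\mathcal F_{++}$ belongs to the neighborhood exactly when $\|(\tau e-w)^+\|_p\le\tau/2$. This holds at the start for $\tau=\min\{1/4,\min_iw_i^0\}$, which is at least $H^{-2p}$.

While $\tau<1/4$, take the step of Lemma 3.3 with $t=t^*$. Then replace $\tau$ by

$$\tau':=\min\{1/4,\,(1+\sigma)\tau\},\qquad\text{where }\sigma:=\frac{t^*}{4n^{1/p}} .$$

The new point satisfies

$$\|(\tau'e-w(\alpha))^+\|_p\le\Big(1-\frac{t^*}2\Big)\frac\tau2+\sigma\tau n^{1/p}=\frac\tau2\le\frac{\tau'}2 ,$$

so it lies in the new neighborhood. After $O(\sigma^{-1}p\log H)=O(pK^2n^{1/p}\log H)$ steps we reach $\tau=1/4$, and $G$ has not increased.

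Now run Algorithm 2.2 with parameters $(1/4,1/8,1)$ and tolerance $\big(\varepsilon/(65K^2n^2H^4)\big)^p$. Since $G^0\le nH^p$, Theorem 4.1 gives the stated count. By Lemma 3.4, the final point has $x^Ts\le\varepsilon$. □

## 5 Matrices that admit a small exponent

We begin with a class in which $p$ can be as large as we wish. The following fact is classical.

**Proposition 5.1.** *If $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ and $M_{ii}\ge\sum_{j\ne i}|M_{ji}|$ for all $i$, then $M$ is $\ell_p$-monotone for every $p\ge2$.*

*Proof.* By Young's inequality,

$$\sum_iT_i(a)\ge\sum_iM_{ii}|a_i|^p-\sum_{i\ne j}|M_{ij}|\Big(\frac{p-1}p|a_i|^p+\frac1p|a_j|^p\Big)\ge0 .\qquad\square$$

The comparison matrix $C$ of $M$ has entries $C_{ii}=|M_{ii}|$ and $C_{ij}=-|M_{ij}|$ for $i\ne j$. We call $M$ an H-matrix if $C$ is nonsingular and $C^{-1}\ge0$. The nonsingular M-matrices are the H-matrices with $M=C$.

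**Theorem 5.2.** *Let $n\ge2$, let $M$ be an H-matrix with positive diagonal, and put*

$$\Lambda:=\max\{2,\ \|M\|_\infty,\ \|C^{-1}\|_\infty,\ \|C^{-1}\|_1,\ \|q\|_\infty\}.$$

*For $0<\varepsilon\le1$, a point of $\mathcal F_{++}$ with $x^Ts\le\varepsilon$ can be found by solving one system with $C$, one system with $C^T$, and*

$$O\Big(\log n\cdot\log\frac{n\Lambda}\varepsilon\Big)$$

*Newton systems of the form (4) for a diagonal rescaling of the problem. No starting point is required.*

*Proof.* Let $d:=C^{-1}e$ and $h:=C^{-T}e$. Both vectors are positive and bounded by $\Lambda$. Also $M_{ii}h_i\ge(C^Th)_i=1$, so $h\ge e/\Lambda$. In the variables $y=x/d$ and $z=hs$, the problem has the data

$$\tilde M=\operatorname{diag}(h)\,M\operatorname{diag}(d),\qquad\tilde q=hq .$$

The comparison matrix of $\tilde M$ has row sums $h$ and column sums $d$. Proposition 5.1 therefore applies to $\tilde M$, and $K=1$ for every $p$.

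Start from $y^0=(1+\|q\|_\infty)e$. Since $Md\ge Cd=e$, the corresponding slack satisfies

$$z^0=h\big((1+\|q\|_\infty)Md+q\big)\ge h .$$

The hypotheses of Theorem 4.2 then hold with $H=\Lambda^5$. Apply that theorem with $p=\max\{2,\log n\}$, for which $n^{1/p}<3$, and with accuracy $\varepsilon/\Lambda^2$. The conclusion follows from $x^Ts\le\Lambda^2y^Tz$. □

For rational data, $\log\Lambda$ is bounded by a constant multiple of the input length, by Cramer's rule. If $M$ is a symmetric M-matrix, then $d=h$, and all Newton matrices are symmetric and diagonally dominant. In that setting Theorem 5.2 replaces the factor $n^{1/3}$ of [14] by $\log n$. The result in [14] concerns the logarithmic barrier itself, whereas we follow a different path.

Intermediate values of $p$ occur for monotone matrices whose entries have no particular sign pattern. We use the following assumption on an element matrix.

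**Proposition 5.3.** *Let $E\in\Re^{m\times m}$ satisfy $Ee=0$. Suppose that, for some $\lambda>0$ and $\chi\ge1$,*

$$\|E\|\le\chi\lambda\qquad\text{and}\qquad a^TEa\ge\lambda\|a-\bar ae\|^2\quad\text{for all }a,$$

*where $\bar a:=e^Ta/m$. Then $E$ is $\ell_p$-monotone for $2\le p\le2+1/(\chi\sqrt m)$.*

*Proof.* By homogeneity and symmetry in $\pm a$, we may assume that $\|a\|_\infty=1$ and that some component of $a$ equals $1$. The tangent to $t^{p-1}$ at $t=1$ shows that

$$|\varphi(t)-t|\le(p-2)(1-|t|)\qquad\text{for }|t|\le1 .$$

The number $1-\bar a$ is a component of the vector $a-\bar ae$, whose components sum to zero. Hence $(1-\bar a)^2\le\frac{m-1}m\|a-\bar ae\|^2$, and

$$\|e-a\|^2=\|a-\bar ae\|^2+m(1-\bar a)^2\le m\|a-\bar ae\|^2 .$$

Since $Ea=E(a-\bar ae)$, we conclude that

$$\varphi(a)^TEa\ge a^TEa-\|\varphi(a)-a\|\,\|Ea\|\ge\lambda\big(1-(p-2)\chi\sqrt m\big)\|a-\bar ae\|^2\ge0 .\qquad\square$$

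Suppose that $M$ is a principal submatrix of a sum of such elements, plus a nonnegative diagonal matrix. Suppose also that each element acts on at most $m$ indices and has the same bound $\chi$. Then Theorems 4.1 and 4.2 apply with $\kappa=0$ and exponent

$$\frac1p=\frac12-\frac1{2+4\chi\sqrt m}.$$

The values of $\lambda$ may vary arbitrarily between elements. This is the structure of finite element obstacle problems on shape-regular meshes with bounded anisotropy. The exponent depends neither on the mesh size nor on jumps of the coefficients between elements.

## 6 A comparison with the usual handicap

One might suspect that a bounded $\kappa$ in (1) forces a bounded ordinary handicap after a suitable diagonal scaling. The following example shows that it does not.

**Proposition 6.1.** *Let $p>2$ and $0<c\le1/8$, and put*

$$M=\begin{bmatrix}1&c&0\\1&1+c^p&-1\\-1&-1&1\end{bmatrix}.$$

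*Then $M\in P_*^p(10^p)$, so that one may take $K=11$. If $D_1,D_2$ are positive diagonal matrices and $D_1MD_2\in P_*(\kappa')$, then*

$$1+4\kappa'\ge c^{1-p/2}/\sqrt{20}.$$

*Proof.* With $y:=a_1+a_2-a_3$ we have

$$T_1=\varphi(a_1)(a_1+ca_2),\qquad T_2=\varphi(a_2)(c^pa_2+y),\qquad T_3=-\varphi(a_3)y .$$

Let $P:=\sum_iT_i^+$. For the first assertion it suffices to show that $-T_i\le10^pP$ for each $i$.

*Case 1: $|a_2|\le4|a_1|$.* Here $T_1\ge|a_1|^p/2$, and $-T_i\le|a_i|^{p-1}|y|$ for $i=2,3$.

- If $|a_3|\le5|a_1|$, then $|y|\le10|a_1|$, so $-T_2$ and $-T_3$ are at most $4\cdot5^pT_1\le10^pP$.
- If $|a_3|>5|a_1|$, then $y$ and $a_3$ have opposite signs, so $T_3=|a_3|^{p-1}|y|\ge-T_2$.

*Case 2: $|a_2|>4|a_1|$.* We may scale $a$ so that $a_2=1$, and then $T_2=c^p+y$. The term $T_1$ is negative only if $|a_1|<c$, so $-T_1\le c^p$.

- If $y\ge0$, then $a_3\le5/4$. Thus $-T_1\le T_2$ and $-T_3\le(5/4)^{p-1}T_2$.
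- If $y<0$, then $a_3\ge3/4$ and $T_3\ge(3/4)^{p-1}|y|$. Thus $-T_2\le|y|\le(4/3)^{p-1}P$ and $-T_1\le T_2+|y|\le\big(1+(4/3)^{p-1}\big)P$.

This proves the first assertion.

For the second, let $b_i:=(D_1)_{ii}/(D_2)_{ii}$. The hypothesis says that the numbers $b_ia_i(Ma)_i$ satisfy the $P_*(\kappa')$ inequality for every $a$. For $a=(-c/2,\,1,\,1-c/2)$ these numbers are $-b_1c^2/4$, $b_2c^p$ and $0$. For $a=(1,-1/2,0)$ they are $b_1(1-c/2)$, $-b_2(1-c^p)/4$ and $0$. Therefore

$$(1+4\kappa')\,b_2c^p\ge b_1c^2/4,\qquad(1+4\kappa')\,b_1\ge b_2/5 .$$

Multiplying the two inequalities gives the result. □

Take $p=4$ and $c=2^{-k}$, and form a direct sum of copies of this matrix. Direct sums preserve (1), and the handicap of a direct sum is at least that of each block. The optimized handicap is therefore $\Omega(2^k)$, while the entries have $O(k)$ bits. Hence the bounds of [6, 8, 11, 13] are exponential in $k$. In contrast, Theorem 4.1 gives $O(n^{1/4})$ iterations per constant reduction of $G$, uniformly in $k$. These instances are easy to solve block by block; their purpose is to show that the classes $P_*^p(\kappa)$ are not covered by the earlier complexity bounds.
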